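# At most three time scales in the kernel regime of deep ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dehmamy, Rohani and Katsaggelos argued that each layer of a deep ReLU network evolves faster than the layer above it, so that stochastic gradient descent (SGD) solves the layers one after another. We determine how far such a separation can go for fully connected, bias-free ReLU networks with Gaussian initialization, in the infinite-width kernel regime. Beyond an absolute separation factor, at most three layers can move during separate periods of training. This holds for every depth, dataset, cost function and order of mini-batches, even if each layer has its own constant learning rate. Three is attained: for every separation factor and all large depths, we construct a least-squares problem on which the first, middle and last layers are trained in that order. We also find the largest possible ratio of gradients. In an $n$-layer network, the squared gradient of layer $j$ exceeds that of a higher hidden layer $k$ by a factor of at most $(1+O(1/k))(n-j)/(n-k)$. If $j\ge2$ and $k$ exceeds an absolute constant, the best factor is exactly $(n-j)/(n-k)$.

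---

Training a deep network would be much simpler if its layers could be treated one at a time. Dehmamy, Rohani and Katsaggelos [1] proposed that SGD already works this way. The gradient of a layer contains the product of all weight matrices above it. They argue that with ReLU activation this product grows with the number of factors, which gives every layer its own time scale. On this basis they solve for one layer while treating the higher ones as static, and arrive at a class-based principal component analysis (PCA). A tendency of lower layers to converge first has also been reported in experiments [2, 3]. How many time scales can a ReLU network actually have?

For a single input, the usual initialization keeps the size of the gradient constant across layers [4, 5]. This does not settle the question. The gradient of a dataset is a sum with cancellations, and these can differ from layer to layer. At infinite width the sum is governed by one kernel per layer, and these kernels add up to the neural tangent kernel [6–8].

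The closest work to ours is that of Dandi and Jacot [9]. They compare the layer kernels through their Taylor coefficients, and prove for two layers that the first is favored at high frequencies. For deep ReLU networks, the decay of eigenvalues and Taylor coefficients is known at fixed depth [10, 11]; see also [12]. The values of the kernels, and the spectrum on a fixed dataset, are known at large depth [13–16]. A statement about all datasets and all depths needs the relative size of every coefficient of every layer, uniformly in the depth.

We obtain such estimates here. They show that the motion of all $n$ layers is determined, up to absolute constants, by three nonnegative numbers. We deduce that there are at most three time scales, and we construct a dataset that has three. We then compute the largest ratio between the gradients of two layers. All results concern the kernel regime defined below. The coefficient estimates are proved in the Supplemental Information (SI).

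## A word on time scales

A layer with a larger gradient need not finish earlier, since it may simply travel farther. For layers to be trained one after another, each must have a period in which it moves much more than it does during the periods of the others.

Let $\Delta_I w^{(k)}$ be the change in the weights of layer $k$ during a time interval $I$, measured in the Frobenius norm, and let $M\ge1$. We say that layers $k_1,\dots,k_S$ are **$M$-separated** in a training run if there are intervals $I_1,\dots,I_S$ such that

$$
\|\Delta_{I_a}w^{(k_a)}\|>M\,\|\Delta_{I_{a'}}w^{(k_a)}\|\qquad\text{for all }a\ne a'. \tag{1}
$$

We put no condition on the lengths or the order of the intervals. Training layer by layer would give $S=n$ with a large $M$.

## Setup and notation

| Symbol | Meaning |
|---|---|
| $n\ge3$ | number of layers, the last being linear |
| $d,\ m,\ C$ | input dimension, hidden width, number of outputs |
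| $x_1,\dots,x_N$ | inputs |
| $r_i\in\mathbb R^C$ | residual attached to input $i$ |
| $\Theta_k,\ c_k(l)$ | kernel of layer $k$ and its $l$th Taylor coefficient |
| $V_k(r)$ | squared gradient of layer $k$ |

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute unless stated otherwise. We write $[u^l]F$ for a Taylor coefficient, and $\mathcal P$ for the set of power series with nonnegative coefficients.

### The network and its layer kernels

The raw outputs of the layers are

$$
\tilde h^{(1)}=w^{(1)}x,\qquad \tilde h^{(k)}=\sqrt{2/m}\;w^{(k)}\max\{0,\tilde h^{(k-1)}\},\qquad f(x)=\tilde h^{(n)},
$$

with independent standard Gaussian weights. Up to an overall factor, this is the initialization of [4] that is used in [1]. Absorbing the variances into the weights, as [1] does, leaves the gradient ratios among layers $2,\dots,n$ unchanged. It multiplies the relative squared gradient of the first layer by $d/m$.

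The network is positively homogeneous in $x$. We therefore absorb the norm of each input into its residual and take $\|x_i\|=1$. Define

$$
\kappa(u)=\frac{\sqrt{1-u^2}+(\pi-\arccos u)\,u}{\pi},\qquad u_0=u,\quad u_{i+1}=\kappa(u_i),
$$

$$
\Pi_k(u)=\prod_{i=k-1}^{n-2}\kappa'(u_i),\qquad \Theta_k(u)=u_{k-1}\Pi_k(u)=\sum_{l\ge0}c_k(l)\,u^l .
$$

Since $\kappa'=\frac12+\frac1\pi\arcsin u$ and $\kappa(0)=1/\pi$, all these functions lie in $\mathcal P$. They equal $1$ at $u=1$.

We use the following standard result [6–8]. Fix the depth, two unit inputs $x,\bar x$ and two output indices $c,\bar c$. At initialization, as $m\to\infty$,

$$
\langle\nabla_{w^{(k)}}f_c(x),\nabla_{w^{(k)}}f_{\bar c}(\bar x)\rangle\longrightarrow\delta_{c\bar c}\,\Theta_k(\langle x,\bar x\rangle)\quad\text{in probability.}
$$

The gradient of a cost $g$ is $\sum_i(\partial f(x_i)/\partial w^{(k)})^Tr_i$, where $r_i=\partial g/\partial f(x_i)$. Its squared norm in the limit is

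$$
V_k(r)=\sum_{i,i'}\langle r_i,r_{i'}\rangle\,\Theta_k(\langle x_i,x_{i'}\rangle)=\sum_{l\ge0}c_k(l)R_l,\qquad R_l=\Big\|\sum_i r_i\otimes x_i^{\otimes l}\Big\|^2. \tag{2}
$$

The numbers $R_l$ are nonnegative and do not depend on the layer.

### Training in the kernel regime

By the **kernel regime** we mean training the network linearized at initialization, with the limiting inner products above. This is the usual model of very wide networks [6, 7]. A step changes layer $k$ by

$$
-\eta_k\sum_i\big(\partial f(x_i)/\partial w^{(k)}\big)^Tr_i,
$$

where $\eta_k>0$ is constant in time. We allow any sequence of residuals. This covers every cost, every choice of mini-batches, and any step-size schedule or momentum shared by the layers. If $r_I$ is the sum of the residuals over an interval $I$ (the integral, for gradient flow), then

$$
\|\Delta_Iw^{(k)}\|^2=\eta_k^2\,V_k(r_I). \tag{3}
$$

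### Coefficients of the layer kernels

Put $b_l=\sqrt l/(\sqrt l+n)^4$ and $t=k/n$.

**Proposition.**

(i) For $l\ge1$ and $1\le k<n$,
$$c_k(l)\asymp b_l\,(n-k)(1+k^2/l),\qquad c_n(l)=c_1(l)/l.$$
Also $c_1(0)=0$, and $c_k(0)\asymp t^3$ for $2\le k\le n$.

(ii) For $l\ge1$ and $1\le k<n$ we have $c_k(l)=(1+O(l^{-1/2}+n^{-1}))\,\hat c_k(l)$, where $\hat c_k(l)/(n-k)$ is positive and nondecreasing in $k$.

(iii) There are absolute constants $l_0,k_1$ such that, for $k\le n-2$,
$$\frac{c_k(l)}{n-k}\le\frac{c_{k+1}(l)}{n-k-1}$$
in each of three cases: if $l=0$; if $k\ge k_1$; and if $k\ge2$, $l>l_0$ and $n\ge k_1$.

(iv) Fix $\sigma>0$. As $n\to\infty$, uniformly in $1\le k\le n$,
$$\Theta_k(0)=t^3+o(1),\qquad \Theta_k\Big(1-\frac{9\pi^2}{2\sigma^2n^2}\Big)=\Big(\frac{\sigma+t}{\sigma+1}\Big)^3+o(1).$$

## The number of time scales

### Four layers cannot be separated

**Theorem 1.** *There is an absolute constant $M_0$ such that no four layers are $M_0$-separated in any training run in the kernel regime. This holds for every depth, dataset, sequence of residuals and choice of constant rates $\eta_k$.*

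*Proof.* Define
$$
Z_1(r)=\sum_{l\ge1}b_lR_l,\qquad Z_2(r)=\sum_{l\ge1}\frac{b_lR_l}{l},\qquad Z_3(r)=\frac{R_0}{n^3}.
$$
By (2) and part (i) of the Proposition,

$$
\begin{aligned}
V_1&\asymp nZ_1,\\
V_k&\asymp (n-k)Z_1+k^2(n-k)Z_2+k^3Z_3\qquad(2\le k<n),\\
V_n&\asymp nZ_2+n^3Z_3 .
\end{aligned}\tag{4}
$$

Thus $V_k(r)$ is within an absolute factor $A$ of $\sum_{q=1}^3P_q(k)Z_q(r)$, where the $P_q(k)\ge0$ do not depend on the data.

Take four layers $k_a$ and four intervals $I_a$. For each $a$, select an index $q$ that maximizes $P_q(k_a)Z_q(r_{I_a})$. Two of the four select the same $q$. Name them $a,a'$ so that $Z_q(r_{I_{a'}})\ge Z_q(r_{I_a})$. Then
$$
V_{k_a}(r_{I_{a'}})\ge A^{-1}P_q(k_a)Z_q(r_{I_a})\ge\frac{V_{k_a}(r_{I_a})}{3A^2}.
$$
By (3), condition (1) fails for $M_0=\sqrt3A$. ∎

The theorem also holds with path length in place of displacement. Indeed, taking square roots in (4) and summing over the steps of an interval again gives a sum of three products.

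### A dataset with three time scales

Equation (4) suggests which layers to separate: one at the bottom, one in the middle and one at the top.

**Theorem 2.** *For every $M\ge1$ and every sufficiently large $n$, there is a finite dataset, with repeated points and real targets, that has the following property. Run full-batch gradient flow on the squared error in the kernel regime, with equal rates and with the initial output subtracted. Then layers $1$, $\lfloor n/2\rfloor$ and $n$ are $M$-separated by intervals $[0,\tau_1]$, $[\tau_1,\tau_2]$ and $[\tau_2,\infty)$, in this order.*

*Proof.* Put $\sigma=1/(100M^2)$ and $N_0=\lceil\sigma^{-3}\rceil$. Place five clusters of unit vectors in mutually orthogonal subspaces. The clusters $X_1^+$, $X_1^-$ and $X_3$ are single points. Each of $X_2^+$ and $X_2^-$ has $N_0$ points with pairwise inner products $1-9\pi^2/(2\sigma^2n^2)$.

Let $K_k$ be the Gram matrix of $\Theta_k$ on these points, and let $\bar K=\frac1n\sum_kK_k$. By part (iv), $K_k=K(k/n)+o(1)$. Here $K(t)$ has entries $1$ on the diagonal, $((\sigma+t)/(\sigma+1))^3$ within a cluster, and $t^3$ between clusters. Hence
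$$
\bar K\longrightarrow\tfrac14\mathbf 1\mathbf 1^T+K_0,
$$
where $K_0$ is block diagonal. Its diagonal entries are $3/4$, and the other entries of each block have a common value in $(0,3/4)$. So $K_0$ is positive definite.

For $a=1,2$, let $e_a$ equal $\pm1$ on $X_a^\pm$ and $0$ elsewhere. Both are eigenvectors of every $K_k$. Let $e_3$ be the indicator of $X_3$. Put
$$
\alpha_a=\bar K^{-1}e_a,\qquad v_a(t)=\lim_{n\to\infty}\alpha_a^TK(t)\alpha_a .
$$
Up to positive factors independent of $t$,
$$
v_1(t)\propto1-t^3,\qquad v_2(t)\propto\frac1{N_0}+\Big(1-\frac1{N_0}\Big)\Big(\frac{\sigma+t}{\sigma+1}\Big)^3-t^3 .
$$
The last expression is at most $2\sigma^3$ at $t=0$, at least $3\sigma/16$ at $t=\frac12$, and zero at $t=1$. Since $K(1)=\mathbf 1\mathbf 1^T$, the Sherman–Morrison formula gives
$$
v_3(1)=\left(\frac{4/3}{1+\frac14\mathbf 1^TK_0^{-1}\mathbf 1}\right)^2>0 .
$$
We can therefore choose $\lambda_1,\lambda_2,\lambda_3>0$, independent of $n$, so that $\lambda_a^2v_a(t)$ is as follows.

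| | $a=1$ | $a=2$ | $a=3$ |
|---|---|---|---|
| $t=0$ | $1$ | $\le11\sigma$ | $\le\sigma$ |
| $t=\frac12$ | $7/8$ | $1/\sigma$ | $\le\sigma$ |
| $t=1$ | $0$ | $0$ | $>0$ |

Fix a large $n$, and write $(k_1',k_2',k_3')=(1,\lfloor n/2\rfloor,n)$. The table shows that

$$
V_{k_a'}(\lambda_a\alpha_a)>M^2\,V_{k_a'}(\lambda_{a'}\alpha_{a'})\qquad(a\ne a'). \tag{5}
$$

It remains to make the flow produce these three increments in order. Take the targets $y=\sum_a\lambda_ae_a$. Give the three groups of points the relative multiplicities $(\omega_1,\omega_2,\omega_3)=(1,\epsilon^2,\epsilon^4)$, where $1/\epsilon$ is an integer, and collect these in a diagonal matrix $D$.

The displacement of the weights is $\frac1n\sum_i\alpha(\tau)_i\nabla f(x_i)$ for some coefficient vector $\alpha(\tau)$. After rescaling time, this vector solves
$$
\dot\alpha=D(y-\bar K\alpha),\qquad\alpha(0)=0 .
$$
By linearity, the solution is the sum of the solutions $\alpha^{(a)}$ for the targets $\lambda_ae_a$. For $a=1,2$,
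$$
\alpha^{(a)}(\tau)=(1-e^{-\omega_a\gamma_a\tau})\,\lambda_a\alpha_a,
$$
where $\gamma_a>0$ is the eigenvalue of $\bar K$ on $e_a$.

The solution $\alpha^{(3)}$ tends to $\lambda_3\alpha_3$. Its cost starts at $\omega_3\lambda_3^2/2$ and decreases at the rate $\dot\alpha^{(3)T}\bar K\dot\alpha^{(3)}$. By Cauchy–Schwarz,
$$
\alpha^{(3)}(\tau)^T\bar K\,\alpha^{(3)}(\tau)\le\tau\,\omega_3\lambda_3^2/2 .
$$
Take $\tau_1=\epsilon^{-1}$ and $\tau_2=\epsilon^{-3}$. As $\epsilon\to0$, the increment of $\alpha$ on the $a$th interval tends to $\lambda_a\alpha_a$. So (5) gives (1) for small $\epsilon$. ∎

## Ratio of the gradients of two layers

We now turn to the size of the gradients, which is the quantity considered in [1]. For $1\le j<k<n$, let $\Lambda_{jk}$ be the smallest number such that $V_j\le\Lambda_{jk}V_k$ for all datasets and residuals, in all dimensions.

**Theorem 3.** *For the infinite-width gradients (2) and all $1\le j<k<n$,*
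$$
\frac{n-j}{n-k}\le\Lambda_{jk}\le\Big(1+O\Big(\frac1k\Big)\Big)\frac{n-j}{n-k}.
$$
*There is an absolute constant $k_0$ such that $\Lambda_{jk}=(n-j)/(n-k)$ whenever $j\ge2$ and $k\ge k_0$.*

*Proof.* Take two inputs at a small angle $\theta$, with residuals $+1$ and $-1$. At fixed depth, each factor $\kappa'(u_i)$ is $1-\theta/\pi+o(\theta)$, and $u_{k-1}=1-o(\theta)$. Hence $V_k=2(1-\Theta_k(\cos\theta))\sim2(n-k)\theta/\pi$. This proves the lower bound.

For the upper bounds, (2) shows that it suffices to bound
$$
Q(l)=\frac{c_j(l)/(n-j)}{c_k(l)/(n-k)}
$$
for every $l$. Part (iii) gives $Q(0)\le1$. Part (i) gives

$$
Q(l)\le A'\,\frac{l+j^2}{l+k^2}\qquad(l\ge1) \tag{6}
$$

with an absolute constant $A'$. This proves the upper bound for bounded $k$. From now on let $k\ge k_0$, where $k_0\ge k_1$ is large.

Suppose $j\ge2$. If $j\ge k_1$ or $l>l_0$, we apply part (iii) to each step from $j$ to $k$ and get $Q(l)\le1$. Otherwise $j<k_1$ and $l\le l_0$, and (6) gives $Q(l)\le1$ once $k_0^2\ge A'(l_0+k_1^2)$.

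Suppose $j=1$. If $l\le k^2/(2A')$, then (6) gives $Q(l)\le1$. For larger $l$, part (ii) gives $Q(l)\le1+O(1/k)$. ∎

In particular, the gradient norm of the first layer is at most $\sqrt2+O(1/n)$ times that of the middle layer. With equal rates, layer $k$ contributes a share proportional to $V_k$ to the decrease of the cost under gradient flow. Summing Theorem 3 over $k$ shows that the share of the first layer is at most $(2+o(1))/n$. The two-point example approaches $2/n$.

The advantage in the opposite direction can be much larger. By (4), $V_k\lesssim(k/j)^3V_j$ for $2\le j<k<n$. Many orthogonal inputs with equal residuals attain this order, since for them $V_k/V_j\to c_k(0)/c_j(0)$.

## Discussion

In the kernel regime, the picture proposed in [1] can be realized for three layers and for no more. A hierarchy of gradient sizes does not change this. We may impose any such hierarchy through the rates $\eta_k$, and Theorem 1 still holds. The same applies to multiplying each initial weight matrix by a positive constant. By homogeneity, this only multiplies each Jacobian by a constant, however large the singular values become.

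The results have three limitations.

- They do not cover training in which the Jacobians change appreciably, as they may in the experiments of [1–3]. They also do not cover optimizers that rescale the layers differently over time. For this architecture, a fourth well-separated stage would have to come from such effects or from finite width.
- We have not computed $M_0$ and $k_0$, so we make no numerical prediction for a four-layer network.
- The results concern the separation of time scales that [1] uses to derive its PCA filters. They do not bear on the measured accuracy of those filters.

Whether feature learning can produce a number of time scales that grows with the depth is left open.

## Supplemental Information

The proof uses the standard coordinate near a parabolic fixed point [17] and the contour method of Flajolet and Odlyzko [18]. Chen and Xu [11] applied that method to the tangent kernel at fixed depth. On the real axis, the linear growth of the inverse angle and the cubic form of the product of derivatives are known [13–16]. Iterated kernels are treated as generating functions of branching processes in [19].

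Part (iii) of the Proposition concerns the signs of the coefficients of
$$
H_k=(n-k)\Theta_{k+1}-(n-k-1)\Theta_k\qquad(1\le k\le n-2).
$$
We will often use the **shift identity**: for $i<k$, each of $\Theta_k,\Pi_k,H_k$ equals the corresponding function of index $k-i$ and depth $n-i$, evaluated at $u_i$.

We also note that $\kappa'(u_i)$ has all its coefficients positive when $i\ge1$. This is because $u_i\in\mathcal P$ has positive constant and linear terms, and $\kappa'\in\mathcal P$ is not a polynomial.

### SI 1. The kernels near $u=1$

Put $\beta=9\pi^2$ and $z=\sqrt{2(1-u)/\beta}$. Primes always denote $d/du=-(\beta z)^{-1}d/dz$. We have
$$
\kappa'(u)=1-\tfrac2\pi\arcsin\tfrac{3\pi z}2=1-3z+O(z^3).
$$
Integrating, we see that $\kappa$ acts on $z$ by a holomorphic map $z-z^2+O(z^3)$. It acts on $\zeta=1/z$ by a map $T$ that satisfies, for large $|\zeta|$,
$$
|T(\zeta)-\zeta-1|\le A_0/|\zeta|,\qquad dT/d\zeta=1+O(\zeta^{-2}).
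$$
Write $z_i$ and $\zeta_i$ for the iterates. Through them, all our kernels become holomorphic functions of $z$ near $0$.

Fix a small absolute $\delta>0$ and let
$$
\Omega_n=\{|z|<\delta,\ \operatorname{Re}z>0\}\cup\{|z|<\delta/n\}.
$$
For $z\in\Omega_n$ and $0\le i\le n$ we have $|\zeta+i|\ge(|\zeta|+i)/2$. Induction on $i$ gives
$$
|\zeta_i-\zeta-i|\le4A_0i/|\zeta|,\qquad|\zeta_i|\ge(|\zeta|+i)/4 .
$$
Indeed, the first bound implies the second when $16A_0\delta\le1$, and the second bounds the error of the next step by $4A_0/|\zeta|$. It follows that
$$
\frac{d\zeta_i}{d\zeta}=\prod_{i'<i}\big(1+O((|\zeta|+i')^{-2})\big)=1+O(z).
$$
Each step $\zeta_{i+1}-\zeta_i$ is within $1/4$ of $1$. So the right half-plane and the sector $|\arg z|\le2\pi/5$ are preserved, and $|z_i|\le4|z|$.

Write $F\simeq G$ for $F=G\,(1+O(|z|))$, uniformly in all indices. On $\Omega_n$ we have shown that

$$
z_i\simeq\frac z{1+iz},\qquad\frac{dz_i}{dz}\simeq\frac1{(1+iz)^2},\qquad u_i'=\frac{z_i}z\frac{dz_i}{dz}\simeq\frac1{(1+iz)^3}. \tag{7}
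$$

Since $\Pi_k=u_{n-1}'/u_{k-1}'$, it follows that

$$
\Theta_k\simeq\Pi_k\simeq\hat\Theta_k:=\Big(\frac{1+kz}{1+nz}\Big)^3. \tag{8}
$$

**The derivative of $\Theta_k$.** Let $k<n$. By (7),
$$
\frac d{dz}\log\kappa'(u_{i-1})\simeq\frac{-3}{(1+iz)(1+(i+1)z)}\qquad(k\le i<n).
$$
The right-hand sides telescope to $-3(n-k)/((1+kz)(1+nz))$. The same identity at $|z|$ shows that the sum of their moduli is at most four times the modulus of their sum. So the relative error survives summation. The remaining term $\frac d{dz}\log u_{k-1}$ is $O(|z|)$ times the first summand. Therefore

$$
\Theta_k'\simeq\Pi_k'\simeq\hat\Theta_k'=\frac{F_k(z)}z,\qquad F_k(z)=\frac{3(n-k)(1+kz)^2}{\beta(1+nz)^4}. \tag{9}
$$

**The derivative of $H_k$.** The terms linear in $z$ cancel in $H_k$, so it needs a separate estimate. Put $q=n-k-1\ge1$. By the shift identity, $H_k=h(u_{k-1})$, where
$$
h(u)=\Big(\kappa(u)+\frac q\pi\sqrt{1-u^2}\Big)\prod_{i=1}^q\kappa'(u_i).
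$$
In particular $H_k(0)>0$.

For fixed $q$ we expand to second order in $z$, using $z_i=z-iz^2+\cdots$. The logarithm of the first factor is $3qz-\frac12(\beta+9q^2)z^2+\cdots$. The logarithm of the product is $-3qz+(\frac32q^2-3q)z^2+\cdots$. Hence $h=1-(3q(q+1)+\beta/2)z^2+\cdots$, and
$$
\mu:=h'(1)=1+6q(q+1)/\beta\asymp q^2 .
$$

By (8), on $\Omega_{q+2}$,
$$
e(z):=h-\frac{1+3qz}{(1+qz)^3}=O\Big(\frac{|z|}{(1+q|z|)^2}\Big).
$$
The function $e$ has no linear term, so $E=z^{-1}de/dz$ is holomorphic. We apply Cauchy's estimates in two ranges.

- If $|z|\le\delta/(2q+4)$, we use the disc $|z|<\delta/(q+2)$, on which $e=O(1/q)$. This gives $E(0)=O(q)$ and $E(z)-E(0)=O(q^2|z|)$.
- If $\delta/(2q+4)\le|z|\le\delta/2$ and $|\arg z|\le2\pi/5$, we use the disc of radius $|z|/10$ about $z$. This gives $E(z)=O(q^2|z|/(q|z|)^4)$.

In both ranges $(1+qz)^4E(z)=E(0)+O(q^2|z|)$. The $z$-derivative of $(1+3qz)/(1+qz)^3$ is $-6q^2z/(1+qz)^4$. Together with $\mu\asymp q^2$, these facts give $h'\simeq\mu(1+qz)^{-4}$.

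We evaluate this at $z_{k-1}$, using $1+qz_{k-1}\simeq(1+nz)/(1+kz)$, and multiply by $u_{k-1}'$. For $|z|\le\delta/8$ and $|\arg z|\le2\pi/5$ we obtain

$$
H_k'\simeq\mu\,G_k(z),\qquad G_k(z)=\frac{1+kz}{(1+nz)^4}. \tag{10}
$$

One more Cauchy estimate, on a disc of radius $|z|/10$, gives for $|z|\le\delta/10$ and $|\arg z|\le\pi/3$

$$
\frac{H_k''}{\mu}=\frac{\tilde F_k(z)}z+O\Big(\frac{G_k(|z|)}{|z|}\Big),\qquad\tilde F_k(z)=\frac{3n(1+kz)+n-k}{\beta(1+nz)^5}. \tag{11}
$$

### SI 2. The kernels inside the unit disc

Fix $\rho<1$. In this section constants may depend on $\rho$. We claim that for $|u|\le\rho$ and $k<n$,

$$
|\Pi_k|\lesssim\Pi_k(0)\asymp\frac{k^3}{n^3},\qquad|\Theta_k'|+|\Pi_k'|\lesssim\frac{(n-k)k^2}{n^4},\qquad|H_k'|\lesssim\frac{\mu k}{n^4}, \tag{12}
$$

where the last bound is for $k\le n-2$.

Since $\kappa(u)>u$ on $[0,1)$, we have $u_i(0)\to1$. Since $u_i\in\mathcal P$ and $u_i(1)=1$, we have $|1-u_i(u)|\le2(1-u_i(0))$ on the unit disc. So there is an absolute $i_0$ with $|z_i|\le\delta/10$ for all $i\ge i_0$. On $|u|\le\rho$ we also have $|u_i|\le u_i(\rho)<1$. Hence $|\arg z_i|\le\pi/4$, and $|z_i|$ is bounded below for each fixed $i$.

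For $k>i_0$, the claim follows from (8)–(10) at $z_{i_0}$ and the shift identity. Now let $k\le i_0$. Apart from finitely many small $n$, the function $\Pi_k$ is $\Pi_{i_0+1}$ times a fixed holomorphic factor that is positive at $0$. On a slightly larger disc, $\Pi_k$ and $\Theta_k$ are therefore $O(n^{-3})$, and $H_k=O(n^{-2})$. Cauchy's estimate completes the proof of (12).

Next we find the limits as $k\to\infty$. The functions $u_i'/z_i^3=\beta\,d\zeta_i/du$ converge uniformly on the disc, because $\sum_i|\zeta_i|^{-2}$ does. Their limit $\Psi$ is nonzero at $0$. Since $\zeta_i/i\to1$, we also have $\Psi=\lim i^3u_i'$.

The series $u_i'/u_i'(0)$ is a product of elements of $\mathcal P$ with constant term $1$. For $i\ge2$, one of these factors is a fixed multiple of $\kappa'(u_1)$. Consequently *every coefficient of $\Psi$ is positive*.

Apply (8)–(10) at $z_i$, let $k\to\infty$, and then let $i\to\infty$. Uniformly in $n$ and in $|u|\le\rho$, this gives

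$$
\frac{\Theta_k(0)}{(k/n)^3}\to1,\qquad\frac{\beta n^4\,\Theta_k'}{3(n-k)k^2}\to\Psi,\qquad\frac{n^4H_k'}{\mu k}\to\Psi . \tag{13}
$$

### SI 3. Extraction of coefficients

Let
$$
\mathcal D=\{u\ne\pm1:\ |u|\le R,\ |\arg(1-u)|\le2\pi/3,\ |\arg(1+u)|\le2\pi/3\}.
$$
Call a point of $\mathcal D$ *near* if $|z|\le\delta/10$, and *far* otherwise. At near points all the estimates of SI 1 hold.

The series $\kappa$ has positive constant and linear terms, so $|\kappa|<1$ on the closed unit disc except at $1$. By continuity we can fix $R\in(1,2)$ and $\rho<1$ such that $|\kappa|\le\rho$ at all far points. All our kernels are then holomorphic on a neighborhood of $\mathcal D$.

Let $l\ge1$ and $s=l^{-1/2}$. Remove from $\mathcal D$ the discs of radius $(R-1)/(2l)$ about $\pm1$, and let $\Gamma_l$ be the boundary of what remains. On $\Gamma_l$ we have $|z|\gtrsim s$, $|\kappa'|\lesssim1$ and $|\kappa''|\lesssim1/s$.

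Let $\nu\in\{l-1,l-2\}$ be nonnegative. A point on one of the four straight pieces of $\Gamma_l$, at distance $\xi$ from $\pm1$, has $|u|\ge1+\xi/2$. The small arcs have length $O(1/l)$, and $|u|=R$ on the outer arcs. So $\int_{\Gamma_l}|u|^{-\nu-1}|du|\lesssim1/l$. For any $\Phi$ holomorphic near $\mathcal D$, Cauchy's formula gives

$$
\big|[u^\nu]\Phi\big|\lesssim s^2\sup_{\Gamma_l}|\Phi| . \tag{14}
$$

Put $p=1/(1+nz)$. Expanding in powers of $1-\sqrt{1-u}$ shows that $p\in\mathcal P$. Call $F(z)$ *admissible* if it is a polynomial in $p$ of degree at most five with nonnegative coefficients. Because
$$
\frac{1+kz}{1+nz}=t+(1-t)p,
$$
the functions $F_k$, $G_k$ and $\tilde F_k$ are admissible. An admissible $F$ is nonincreasing for $z>0$ and satisfies $F(\lambda z)\ge\lambda^{-5}F(z)$ for $\lambda\ge1$. It also satisfies $|F(z)|\lesssim F(s)$ on $\Gamma_l$. We claim that

$$
[u^\nu]\frac{F(z)}z\asymp sF(s). \tag{15}
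$$

The upper bound follows from (14). For the lower bound, let $\Sigma$ be the sum of the Taylor coefficients of $F$ in $u$ up to order $\nu$. The coefficients of $1/z$ up to that order are $\gtrsim s$, so the left side of (15) is $\gtrsim s\Sigma$.

Let $z_*$ and $z_{**}$ be the values of $z$ at $u=e^{-1/(\nu+1)}$ and $u=e^{-9/(\nu+1)}$. Then $z_*\asymp s$ and $z_{**}\le3z_*$. Splitting the Taylor series at order $\nu$ gives
$$
3^{-5}F(z_*)\le F(z_{**})\le\Sigma+e^{-8}F(z_*).
$$
Since $3^{-5}>e^{-8}$, we get $\Sigma\gtrsim F(s)$. This proves (15).

### SI 4. Proof of the Proposition

**Part (ii).** Put $\hat c_k(l)=[u^l]\hat\Theta_k$. By (9) and (15),

$$
\hat c_k(l)\asymp s^3F_k(s)\asymp b_l(n-k)(1+k^2/l). \tag{16}
$$

At the near points of $\Gamma_l$, (9) gives $|\Theta_k'-\hat\Theta_k'|\lesssim F_k(s)$. If $k\ge2$, the same bound holds at the far points. There the shift identity with $i=1$ and (12) bound $\Theta_k'$ by a multiple of $F_k(1)\le F_k(s)$, and $\hat\Theta_k'$ obeys this bound too. So (14) yields

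$$
c_k(l)=(1+O(s))\,\hat c_k(l)\qquad(2\le k<n). \tag{17}
$$

The same argument gives (17) for $[u^l]\Pi_k$.

For $k=1$ we have $\Theta_1=u\kappa'\Pi_2$, so $|\Theta_1'|\lesssim n^{-3}/s$ at the far points of $\Gamma_l$. This adds a relative error of order $n^{-3}/F_1(s)\lesssim(s+1/n)^4$, which is within the stated bound.

Finally,
$$
\frac{\hat\Theta_k'}{n-k}=\frac3{\beta z}\,p^2\big(t+(1-t)p\big)^2 .
$$
Since $(1-p)/z=np$, the derivative of this expression in $t$ is $\frac{6n}\beta p^3(t+(1-t)p)$, which lies in $\mathcal P$. So $\hat c_k(l)/(n-k)$ is nondecreasing in $k$.

**Part (i).** The statements for $l=0$ follow from (12) and from $u_{k-1}(0)\in[1/\pi,1]$ for $k\ge2$. The chain rule gives $\Theta_1=u\Theta_n'$, so $c_n(l)=c_1(l)/l$. The upper bounds for $l\ge1$ follow from part (ii) and (16).

For the lower bounds, first let $2\le k<n$. If $l$ exceeds a large constant, use (17). For bounded $l$, the required order is $(n-k)k^2/n^4$. For large $k$ it follows from (13) and the positivity of the coefficients of $\Psi$. For bounded $k$, keep the factor $\kappa'(u_{k-1})$ of $\Theta_k$ and replace the other factors by their constant terms. This gives
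$$
c_k(l)\ge\Theta_k(0)\,[u^l]\kappa'(u_{k-1})\gtrsim n^{-3}.
$$
The same arguments apply to $\Pi_2$. They give the remaining case $k=1$, since $c_1(l)\ge\frac12[u^{l-1}]\Pi_2\gtrsim nb_l$.

**Part (iii).** We must show that $[u^l]H_k\ge0$. The case $l=0$ was noted in SI 1.

Let $k\ge2$ and $l\ge2$. At the far points of $\Gamma_l$, use the shift identity with $i=1$, the bound (12) on a slightly larger disc, and Cauchy's estimate. These give $|H_k''|\lesssim\mu G_k(1)/s$. At those points we also have $|\tilde F_k(z)/z|\lesssim G_k(1)$. Combining this with (11) at the near points,
$$
\sup_{\Gamma_l}\Big|\frac{H_k''}\mu-\frac{\tilde F_k(z)}z\Big|\lesssim\frac{G_k(s)}s .
$$
Moreover $\tilde F_k(s)\gtrsim G_k(s)/(s+1/n)$. By (14) and (15), there are absolute constants $A_1,A_2>0$ such that
$$
[u^{l-2}]H_k''\ge\mu\,s\,G_k(s)\Big(\frac{A_1}{s+1/n}-A_2\Big).
$$
This is positive when $l>l_0$ and $n\ge n_0$, for suitable absolute $l_0$ and $n_0$.

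For the finitely many $1\le l\le l_0$, the last limit in (13) shows that $[u^l]H_k>0$ once $k$ is large. Choosing $k_1\ge n_0$ large enough proves the remaining two cases.

**Part (iv).** The second formula is (8) at $z=1/(\sigma n)$. The first follows from (13) for large $k<n$, from (12) for bounded $k$, and from $u_{n-1}(0)\to1$ for $k=n$. ∎
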